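# A short proof of the minimax variance theorem for the one-sided Huber estimator

Claude

*Autonomous unpublished manuscript*

## SUMMARY

The EXTRACT algorithm for neural Ca²⁺ imaging rests on a theorem about Gaussian noise in which a known fraction of the observations are outliers, lying at or above a threshold κ set by that fraction. The theorem states that the one-sided Huber estimator is asymptotically unbiased and has the least worst-case asymptotic variance among M-estimators with monotone estimator functions. Its published proof calculates the bias and variance separately and then constructs a least favorable density. We give a shorter proof, with no such density and no Fisher information. One inequality, applied to three functions, yields the bias, the variance and, with Cauchy–Schwarz, the optimality. The same proof shows that the optimum is unique up to scale and remains optimal when the outliers are confined above any higher threshold.

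## INTRODUCTION

Fluorescence from neuropil and neighboring cells adds large positive errors to measurements of a neuron's activity. To resist these errors, Inan and colleagues introduced a loss that is quadratic below a threshold κ and linear above it¹˒². Their main theoretical result, Proposition 1 of Ref. 2, identifies this loss as minimax optimal.

Their proof follows Huber's³, which is the simplest earlier approach known to us. One builds a density for which the proposed estimator is the maximum likelihood estimator, checks that this density belongs to the noise model, and applies the information inequality there. A second line of work, due to Hampel⁴ and Rieder⁵, obtains clipped estimators by bounding or penalizing the supremum of the influence function. The general solution of the penalized problem uses Lagrange multipliers⁵˒⁶, and for symmetric Gaussian location problems it agrees with Huber's⁷˒⁸.

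Here we prove Proposition 1 of Ref. 2 in full by moving the outliers to +∞. The tools are Gaussian integration by parts (Stein's identity⁹) and the Cauchy–Schwarz inequality. Testing a monotone estimator against distant outliers is a classical device; see Refs. 7 and 10 for worst-case variances of a given estimator. Our key inequality also resembles the conditions for projection onto the cone of monotone functions, which Feng and colleagues¹¹ used to obtain unbiasedness and optimality under a fixed noise density. Our contribution is to combine these ideas so that one line of calculation supplies every part of the theorem.

## RESULTS

### One inequality determines the bias, the variance and the optimum

Let $Z$ be standard normal, let $\epsilon$ be the fraction of outliers, and let $\psi_0(y)=\min(y,\kappa)$ be the derivative of the one-sided Huber loss. The equation that defines κ can be written as

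$$(1-\epsilon)\,\mathbb E[(Z-\kappa)_+]=\epsilon\kappa .$$

Thus, on average, clipping removes from the Gaussian observations exactly what the clipped outliers contribute.

Write $\mathbb E_\infty$ for the expectation when all outliers sit at +∞. For any non-decreasing $\psi$ with $\mathbb E_\infty[\psi^2]<\infty$, this balance implies

$$(1-\epsilon)\,\mathbb E[\psi'(Z)]\le \mathbb E_\infty[\psi_0\psi],$$

with equality if $\psi$ is constant on $[\kappa,\infty)$. Taking $\psi=1$ shows that $\psi_0$ is unbiased. Taking $\psi=\psi_0$ gives its variance. Taking $\psi$ to be a competitor, and applying Cauchy–Schwarz, shows that the competitor does no better against distant outliers (see **Methods** for the proof).

### The optimum persists when the outliers are known to be larger

Because the lower bound uses only distant outliers, it holds unchanged when they are confined to $[\alpha,\infty)$ for any $\alpha\ge\kappa$. Among monotone estimator functions, this extra knowledge does not reduce the minimax variance.

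## DISCUSSION

### The proof removes the least favorable density

The two arguments compare as follows.

| Task | Proof in Ref. 2 | Present proof |
|---|---|---|
| Bias of $\psi_0$ | Truncated first-moment calculation | Key inequality at $\psi=1$ |
| Variance of $\psi_0$ | Truncated second-moment calculation | Key inequality at $\psi=\psi_0$ |
| Unfavorable noise | Solve $-f_0'/f_0=\psi_0$ and verify that $f_0$ lies in the model | A distant point mass |
| Lower bound | Integration by parts against $f_0$, its Fisher information, and Cauchy–Schwarz | Key inequality and Cauchy–Schwarz |

The moment calculations in the earlier proof can be shortened, but the construction and verification of $f_0$ are intrinsic to it. We replace them with two observations: a competitor with finite worst-case variance is bounded above, and so it has points of nearly zero slope far to the right. The only Gaussian moment we evaluate is $\mathbb E[(Z-\kappa)_+]$, which serves to rewrite the definition of κ.

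### Monotonicity makes the shortcut possible

The earlier argument never uses the theorem's hypothesis that competitors are monotone. As a by-product, it gives a single distribution that is unfavorable even for sufficiently regular non-monotone functions, which ours does not. However, no argument that ignores monotonicity can cover $\alpha>\kappa$, because non-monotone functions then outperform $\psi_0$ (**Methods**).

## METHODS

### Mathematical variables

Fix $0<\epsilon<1$ and put $p=1-\epsilon$. The variable $Z$ is standard normal, with density $\phi$ and distribution function $\Phi$. We write $u_+=\max(u,0)$. The set $\Psi$ comprises all non-decreasing functions $\psi:\mathbb R\to\mathbb R$, and $\psi(\infty)=\sup\psi$.

### Minimax Estimation with Outliers above a Threshold

We observe $y_i=\beta^*+\sigma_i$, where the errors are independent with a common law in

$$\mathcal F_\alpha=\{\,p\Phi+\epsilon H:\ H\text{ is a probability law concentrated on }[\alpha,\infty)\,\}.$$

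The M-estimator associated with $\psi\in\Psi$ solves $\sum_i\psi(y_i-\hat\beta)=0$. As in Ref. 2, it is *asymptotically unbiased* at $F$ if $\mathbb E_F[\psi]=0$, and its *asymptotic variance* is

$$V(\psi,F)=\frac{\mathbb E_F[\psi^2]}{\mathbb E_F[\psi']^2}.$$

We set $V=\infty$ if the numerator is infinite or the denominator is zero.

No smoothness is assumed. We read $\mathbb E[\psi'(Z)]$ as $\int\phi\,d\psi$, so that jumps count. By Lebesgue's theorem, $\psi$ is differentiable almost everywhere and $\psi'(y)\,dy\le d\psi$ as measures. We test competitors only against discrete laws $H$ whose atoms are points of differentiability, so $\mathbb E_H[\psi']$ is unambiguous.

The one-sided Huber function is $\psi_0(y)=\min(y,\kappa)$, where $\kappa>0$ solves $\Phi(\kappa)+\phi(\kappa)/\kappa=1/p$. As in the calculation of Ref. 2, we take $\psi_0'(\kappa)=0$. Since $\mathbb E[(Z-\kappa)_+]=\phi(\kappa)-\kappa(1-\Phi(\kappa))$, the equation for κ is equivalent to

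$$p\,\mathbb E[(Z-\kappa)_+]=\epsilon\kappa. \tag{1}$$

It has exactly one solution, because its left side is positive, continuous and decreasing in κ.

We also use Stein's identity⁹, verified below for every $\psi\in\Psi$ with $\mathbb E[\psi(Z)^2]<\infty$:

$$\mathbb E[\psi'(Z)]=\mathbb E[Z\psi(Z)]. \tag{2}$$

The case $\alpha=\kappa$ of the following statement contains Proposition 1 of Ref. 2.

**Proposition 1.** *Let $\alpha\ge\kappa$.*

*(a) For every $F\in\mathcal F_\alpha$, we have $\mathbb E_F[\psi_0]=0$ and $V(\psi_0,F)=1/(p\Phi(\kappa))$.*

*(b) For every $\psi\in\Psi$, we have $\sup_{F\in\mathcal F_\alpha}V(\psi,F)\ge 1/(p\Phi(\kappa))$, with equality exactly when $\psi$ is a positive multiple of $\psi_0$.*

**Proof:**

Write $\mathbb E_\infty[g]=p\,\mathbb E[g(Z)]+\epsilon\,g(\infty)$. Let $\psi\in\Psi$ satisfy $\mathbb E_\infty[\psi^2]<\infty$. Substitute $Z=\psi_0(Z)+(Z-\kappa)_+$ in (2), then use $\psi(Z)\le\psi(\infty)$ and (1):

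$$
\begin{aligned}
p\,\mathbb E[\psi'(Z)]&=p\,\mathbb E[\psi_0(Z)\psi(Z)]+p\,\mathbb E[(Z-\kappa)_+\psi(Z)]\\
&\le p\,\mathbb E[\psi_0(Z)\psi(Z)]+\epsilon\kappa\,\psi(\infty)\;=\;\mathbb E_\infty[\psi_0\psi].
\end{aligned}
\tag{3}
$$

Equality holds if $\psi$ is constant on $[\kappa,\infty)$.

(a) Taking $\psi=1$ and $\psi=\psi_0$ in (3) gives

$$\mathbb E_\infty[\psi_0]=0,\qquad \mathbb E_\infty[\psi_0^2]=p\Phi(\kappa).$$

Since $\psi_0$ is constant on $[\kappa,\infty)$, these are also its moments under every $F\in\mathcal F_\alpha$, and $\mathbb E_F[\psi_0']=p\Phi(\kappa)$. This proves (a).

(b) We may assume that $v=\sup_{F\in\mathcal F_\alpha}V(\psi,F)$ is finite. Then $\mathbb E[\psi(Z)^2]<\infty$, and $\psi$ is not constant, so $\mathbb E[\psi'(Z)]>0$. Also $\psi(\infty)<\infty$, since otherwise masses $2^{-j}$ at points where $\psi\ge2^j$, for $j\ge1$, would give $\mathbb E_H[\psi^2]=\infty$.

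Hence $\psi'$ is integrable on $[\alpha,\infty)$, and there are points $x_j\to\infty$ with $\psi'(x_j)\to0$. Take $H$ to be the point mass at $x_j$ and let $j\to\infty$. Applying (3) and then Cauchy–Schwarz, we obtain

$$
v\;\ge\;\frac{\mathbb E_\infty[\psi^2]}{\big(p\,\mathbb E[\psi'(Z)]\big)^2}
\;\ge\;\frac{\mathbb E_\infty[\psi^2]}{\mathbb E_\infty[\psi_0\psi]^2}
\;\ge\;\frac1{\mathbb E_\infty[\psi_0^2]}
\;=\;\frac1{p\Phi(\kappa)}.
$$

Equality in Cauchy–Schwarz forces $\psi=c\psi_0$ almost everywhere. As $\psi$ is non-decreasing and not constant, and $\psi_0$ is continuous, this holds everywhere with $c>0$. Conversely, these multiples attain the bound by (a), because rescaling $\psi$ leaves $V$ unchanged. ∎

### Stein's Identity for Monotone Functions

For completeness we recall the standard proof of (2). We have $\phi(t)=\int_t^\infty z\phi(z)\,dz$ for $t>0$, and $\phi(t)=\int_{-\infty}^t|z|\phi(z)\,dz$ for $t\le0$. Integrating against $d\psi(t)$ and using Tonelli's theorem gives

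$$\int\phi\,d\psi=\mathbb E\big[Z\,(\psi(Z)-\psi(0+))\big]=\mathbb E[Z\psi(Z)].$$

The last expectation is finite because $\mathbb E[\psi(Z)^2]<\infty$.

### Remarks on the Definitions

These remarks are not needed for the proof.

*Unbiasedness gives consistency.* The usual crossing argument³ applies. The function $t\mapsto\mathbb E_F[\psi_0(\sigma-t)]$ vanishes at zero by (a), and the Gaussian component makes it strictly decreasing. Fix $t>0$. By the strong law, almost surely $\sum_i\psi_0(y_i-\beta)$ is eventually positive at $\beta=\beta^*-t$ and negative at $\beta=\beta^*+t$. This sum is continuous and non-increasing in $\beta$, so $\hat\beta\to\beta^*$ almost surely.

*Other readings of the derivative give the same optimum.* Using the almost-everywhere derivative in $\mathbb E[\psi'(Z)]$ can only increase a competitor's variance, and it does not affect $\psi_0$. Assigning $\psi_0'(\kappa)$ another value in $[0,1]$ lowers $V(\psi_0,F)$ when $H$ has an atom at κ, but leaves the supremum unchanged.

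*Contamination with infinite moments can be avoided.* Suppose $\mathbb E[\psi(Z)^2]<\infty$ and $\psi(\infty)=\infty$. Far to the right, $-1/\psi$ is bounded and non-decreasing, so its derivative $\psi'/\psi^2$ tends to zero along some points $x_j\to\infty$ in $[\alpha,\infty)$. Let $H_j$ put mass $1/(1+\psi'(x_j))$ at $x_j$ and the remainder at $x_1$. Then

$$\mathbb E_{H_j}[\psi']\le1+\psi'(x_1),\qquad \mathbb E_{H_j}[\psi^2]\ge\frac{\psi(x_j)^2}{1+\psi'(x_j)}\to\infty .$$

Thus the variance is already unbounded over two-point contaminations.

### Necessity of Monotonicity when α > κ

Let $g\ge0$ be smooth and not identically zero, with compact support in $(\kappa,\alpha)$. For every $F\in\mathcal F_\alpha$ and $t\ge0$,

$$V(\psi_0+tg,F)=\frac{\Phi(\kappa)+2t\kappa\,\mathbb E[g(Z)]+t^2\,\mathbb E[g(Z)^2]}{p\,\big(\Phi(\kappa)+t\,\mathbb E[Zg(Z)]\big)^2}.$$

This expression does not depend on $F$. Its logarithmic derivative at $t=0$ is $2\,\mathbb E[(\kappa-Z)g(Z)]/\Phi(\kappa)<0$. For small $t>0$, the non-monotone function $\psi_0+tg$ therefore has a smaller worst-case value of $V$ than $\psi_0$.
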